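\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cR}{\mathcal R}

\begin{document}

\title{Q-Learning for Stochastic Linear Quadratic Problems with Regime Switching: Dimension-Free Observation Time from Short Restarted Runs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the learning of infinite-horizon continuous-time stochastic linear quadratic problems with $m$ observed regimes, $n$ states, $r$ controls and $d$ Brownian motions. The weights are known and positive definite, and the system is mean-square stabilizable. Its coefficients and its generator are unknown. The learner may restart the system at any state and regime, and samples the state exactly with a sufficiently small step. We give an off-policy Q-learning algorithm that needs no initial stabilizer, no rank condition and no exact expectations. With probability $1-\delta$, it returns a stabilizer whose cost is within a factor $1+\eps$ of the optimum from every initial condition. The total observation time is
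\[
O\big(m\Theta\,(L/\eps+m)\big),\qquad L=d\big(d+\log(m/\delta)\big)+\min\{m,\log n\},
\]
where $\Theta$ is a time scale of the system. For given $\Theta$, this is bounded uniformly in $n$ and $r$. The number of runs does depend on $n$ and $r$, polynomially for fixed $d$. When $r\ge\max\{n,d\}$, $\delta\le1/8$ and $\eps$ is at most a small multiple of $1/m$, no learner can improve the worst-case time by more than an absolute factor.
\end{abstract}

\noindent{\bf Key words:} Q-learning, LQ problems with regime switching, Multiplicative noise, Minimax observation time.

\section{Introduction}

Markets, power networks and mechanical systems often move at random between a few modes of operation. Regime switching models describe this by letting a Markov chain select the coefficients of a stochastic differential equation; see \cite{ZY} for portfolio selection. A linear model with $m$ regimes, $n$ states and $r$ controls has $mn(n+r)$ drift coefficients. When these are unknown, one wants to know how long the system must be observed before it can be controlled well.

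For a known model, the linear quadratic (LQ) problem reduces to coupled generalized algebraic Riccati equations (CGAREs) \cite{LZA,DMS}. These can be solved by descendants of Kleinman's iteration \cite{Kl}. Gajic and Borno \cite{GB} treated jump systems, and Damm and Hinrichsen \cite{DH} treated multiplicative noise through resolvent positive operators.

Reinforcement learning carries out such iterations from data. Li et al.\ \cite{LLPX} did this for a single regime with partial knowledge of the system. The work closest to ours is that of Zhang, Li, Li and Xu \cite{ZLLX}, who treat regime switching with one Brownian motion. Their main result \cite[Theorems 3.4 and 3.5]{ZLLX} says that Q-learning started from a known stabilizer produces stabilizers that converge to the optimal gain. It uses exact expectations over $[t,\infty)$ from chosen initial states and regimes, and its implementation assumes rank conditions. The revised version \cite{ZLLX2} addresses the identifiability of the Q-matrices, and retains these requirements. For a single regime, an initial stabilizer can be found by lowering a discount, as in Lamperski \cite{La} and Zhang and Jia \cite{ZJ}, or by spectrum assignment \cite{CWC}.

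Finite-sample theory is best developed for additive noise. There the loss of a certainty equivalent controller is quadratic in the model error \cite{MTR}, also for discrete-time jump systems \cite{Du}. Sattar et al.\ \cite{Sa} obtain sample complexity and regret bounds for such jump systems that are polynomial in the dimensions. Perdomo et al.\ \cite{Pe} replace the state dimension by spectral quantities of the additive noise. Least-squares identification under continuous-time multiplicative noise is studied in \cite{TS}. Several of these works use a single trajectory, which is a weaker form of access than that of \cite{ZLLX} and of this paper. We know of no earlier finite-sample guarantee for the problem of \cite{ZLLX}.

This paper proves one, for any number $d$ of Brownian motions. The contributions are as follows.
\begin{enumerate}[label=(\arabic*)]
\item From restarted runs of sufficiently small length and of total length $2\tau$, the drift matrix of a regime can be estimated with operator norm error of order $d\sqrt{\lambda/\tau}$, where $\lambda$ bounds the noise intensity (Theorem \ref{thm:drift}). Neither $n$ nor $r$ enters this bound, and no nondegeneracy is assumed. This is the central step.
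\item With this access, and for every stabilizable system with positive definite weights, Q-learning from the zero gain returns an $\eps$-optimal stabilizer with high probability, in the time stated in the abstract (Theorem \ref{thm:main}). For $d=1$, the case of \cite{ZLLX}, the time is $O(m\Theta(m+\log(1/\delta))/\eps)$. Almost sure convergence of the Q-matrices and gains follows (Corollary \ref{cor}).
\item For $r\ge\max\{n,d\}$, $\delta\le1/8$ and $\eps\le\min\{10^{-6},L/m\}$, the time is minimax optimal up to an absolute constant, even among adaptive learners that observe continuously (Theorem \ref{thm:lower}).
\end{enumerate}
Two older ideas lie behind (1). Drift components that carry no noise can be estimated unusually fast, as is known for degenerate diffusions \cite{IBG}. Matrix spaces that send each vector into a small subspace are rigid, as is known from work on bounded rank and reflexivity \cite{Fl,Lar,MS}.

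Section \ref{sec2} formulates the problem. Section \ref{sec3} gives the algorithm and the upper and lower bounds. Section \ref{sec4} contains two examples, and Section \ref{sec5} concludes.

\section{Notation and Formulation}\label{sec2}

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $\mathcal S^n$ for the symmetric matrices, and $e_i$ for the coordinate vectors. Put $p=n+r$, and $\iota(P)=\operatorname{diag}(P,0)\in\mathcal S^p$ for $P\in\mathcal S^n$. The regimes form the set $\mathcal M=\{1,\dots,m\}$. Unless a regime has been fixed, a symbol without its regime index denotes the whole $m$-tuple, and relations between tuples hold componentwise. The letter $c$ denotes absolute constants.

Let $\alpha$ be a Markov chain on $\mathcal M$ with generator $\Pi=(\pi_{kj})$, and let $W$ be an independent $d$-dimensional Brownian motion, $d\ge1$. The system is
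\begin{equation}\label{sys}
dX=(A_{\alpha_s}X+B_{\alpha_s}u)\,ds+\sum_{l=1}^d(C^l_{\alpha_s}X+D^l_{\alpha_s}u)\,dW_l,\qquad X(0)=x,\quad\alpha_0=k .
\end{equation}
With $v=(X,u)\in\R^p$, the cost is
\[
J(x,k;u)=\E\int_0^\infty v^\top M_{\alpha_s}v\,ds,\qquad
M_k=\begin{bmatrix}N_k&S_k^\top\\S_k&R_k\end{bmatrix}>0 .
\]
Put $\bar N_k=N_k-S_k^\top R_k^{-1}S_k$. Then $\bar N_k>0$ and $\iota(\bar N_k)\le M_k$.

\begin{definition}
A gain $K=(K_1,\dots,K_m)$ is a stabilizer if $u=K_{\alpha_s}X$ gives $\E|X(s)|^2\to0$ for every $(x,k)$.
\end{definition}

\noindent{\bf Problem (LQ-RS).} Minimize $J(x,k;u)$ over the square integrable progressively measurable controls for which $\E|X(s)|^2\to0$.

\begin{assumption}\label{ass}
System \eqref{sys} has a stabilizer.
\end{assumption}

For $Q\in\mathcal S^p$ and $K\in\R^{r\times n}$, put $Q[K]=\binom{I}{K}^{\!\top}Q\binom{I}{K}$. If $Q_{uu}>0$, put
\[
\Gamma(Q)=-Q_{uu}^{-1}Q_{ux},\qquad \cR(Q)=Q[\Gamma(Q)].
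\]
Completing the square gives $Q\ge\iota(\cR(Q))$.

We say that $\cL:(\mathcal S^n)^m\to(\mathcal S^p)^m$ is of \emph{Lyapunov type} if, for $v=(x,u)$,
\[
v^\top\cL_k(P)v=2x^\top P_kf_kv+\tr\big(P_k\sigma_k(v)\big)+\sum_jq_{kj}\,x^\top P_jx .
\]
Here $f_k$ is a matrix, $\sigma_k$ is a quadratic map with positive semidefinite values, and $q_{kj}\ge0$ for $j\ne k$. The operator $\cL^\circ$ of system \eqref{sys} has
\[
f_k=[A_k\ B_k],\qquad \sigma_k(v)=\sum_l(C^l_kx+D^l_ku)(C^l_kx+D^l_ku)^\top,\qquad q_{kj}=\pi_{kj}.
\]
By It\^o's formula, $X^\top P_{\alpha_s}X$ has drift $v^\top\cL^\circ_{\alpha_s}(P)v$. We call $M+\cL(P)$ the Q-matrix of $P$. The Q-matrix of \cite{ZLLX} has the additional term $\iota(P)$, which does not affect $\Gamma$. A gain $K$ is \emph{$\cL$-stable} if $\cL(P)[K]<0$ for some $P>0$.

We need two known lemmas. The first is the Lyapunov theorem for resolvent positive operators; see \cite{DH,DMS}.

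\begin{lemma}\label{lem:lyap}
Let $\cL$ be of Lyapunov type and let $K$ be $\cL$-stable. Then $(M+\cL(P))[K]=0$ has a unique solution, called the $\cL$-value of $K$, and it is positive definite. Every $P$ with $(M+\cL(P))[K]\le0$ (resp.\ $\ge0$) lies above (resp.\ below) this value.

The $\cL^\circ$-stable gains are the stabilizers of \eqref{sys}. Under such a gain, $\E|X(s)|^2$ decays exponentially and the cost is $x^\top P^K_kx$, where $P^K$ is the $\cL^\circ$-value.
\end{lemma}

The second is Kleinman's argument \cite{Kl,DH,ZLLX}, which we repeat in the generality needed here.

\begin{lemma}\label{lem:pi}
Let $\cL$ be of Lyapunov type and let $K^{(0)}$ be $\cL$-stable. Let $P^{(i+1)}$ be the $\cL$-value of $K^{(i)}$, and put $Q^{(i+1)}=M+\cL(P^{(i+1)})$ and $K^{(i+1)}=\Gamma(Q^{(i+1)})$. Then all the gains are $\cL$-stable, $P^{(i)}$ is nonincreasing, and $0\ge\cR(Q^{(i)})\to0$.
\end{lemma}
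\begin{proof}
We have $Q^{(i+1)}_{uu}\ge R>0$ and $Q^{(i+1)}[K^{(i+1)}]\le Q^{(i+1)}[K^{(i)}]=0$. So $K^{(i+1)}$ is $\cL$-stable, and $P^{(i+2)}\le P^{(i+1)}$ by Lemma \ref{lem:lyap}. Hence $P^{(i)}$, $Q^{(i)}$ and $K^{(i)}$ converge. Now pass to the limit in $Q^{(i+1)}[\Gamma(Q^{(i)})]=0$.
\end{proof}

Under Assumption \ref{ass}, the CGAREs $\cR(M+\cL^\circ(P))=0$ have a unique positive definite solution $P^*$ \cite{LZA,DMS}. Put $Q^*=M+\cL^\circ(P^*)\ge0$. The gain $K^*=\Gamma(Q^*)$ is an optimal stabilizer, and the optimal cost is $x^\top P_k^*x$. A gain $K$ is \emph{$\eps$-optimal} if it is a stabilizer and $P^K\le(1+\eps)P^*$.

\begin{definition}\label{def:class}
For $\lambda,H>0$ with $\lambda H\ge1$, the class $\mathcal C(\lambda,H)$ consists of the stabilizable systems such that, for all $j,k\in\mathcal M$,
\[
P_j^*\le H\bar N_k,\qquad \sum_l[C^l_k\ D^l_k]^\top\bar N_k[C^l_k\ D^l_k]\le\lambda M_k,\qquad|\pi_{kk}|\le\lambda .
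\]
The class $\mathcal C_\Theta$ is the union of these classes over $\lambda H^2\le\Theta$.
\end{definition}

Thus $H$ is an effective horizon, $\lambda$ bounds the rates of noise and of switching, and $\Theta$ is a time. Every system satisfying Assumption \ref{ass} belongs to some $\mathcal C_\Theta$.

A \emph{learner} knows $M$ and $d$. It performs finitely many runs of \eqref{sys}, each from an initial pair $(x,k)$ of its choice, observes $(X,\alpha)$, and outputs a gain. Initial pairs, controls and stopping times may depend on past observations and on independent randomness, provided the resulting equations have unique strong solutions. The \emph{observation time} is the total length of the runs. The Brownian motion is not observed.

\section{Q-learning method for Problem (LQ-RS)}\label{sec3}

We first find how accurately $\cL^\circ$ must be known. We then obtain this accuracy from data, and finally bound the observation time from below. Throughout, $0<\eps\le1$ and $0<\delta\le1/8$.

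\subsection{Lyapunov Iteration Scheme with an Inexact Operator}

Let $\hat\cL$ be of Lyapunov type. The following scheme uses the discount method of \cite{La,ZJ} in place of an initial stabilizer.

\medskip\noindent{\bf Algorithm 1.} Put $K^{(0)}=0$ and $\rho_0=1+\max_k\|\hat\cL_k(I,\dots,I)[0]\|$. For $i=0,1,\dots$ do the following.
\begin{enumerate}[label=(\arabic*)]
\item {\bf Policy Evaluation:} Solve $Q[K^{(i)}]=0$ for $P$, where $Q=M+\hat\cL(P)-\rho_i\,\iota(P)$.
\item {\bf Policy Improvement:} Put $K^{(i+1)}=\Gamma(Q)$.
\item {\bf Stopping:} If $\rho_i=0$ and $-\cR(Q)\le\frac14\sqrt\eps\,\bar N$, return $K^{(i+1)}$, $P$ and $Q$.
\item {\bf Discount Update:} If $-\cR(Q)\le\bar N$, put
\[
\rho_{i+1}=\max\Big\{0,\ \rho_i-\tfrac12\min_k\lambda_{\min}(P_k^{-1}\bar N_k)\Big\}.
\]
Otherwise put $\rho_{i+1}=\rho_i$.
\end{enumerate}

Let $|Z|_M$ be the least $a$ with $-aM\le Z\le aM$, and let $|P|_*$ be the least $a$ with $-aP^*\le P\le aP^*$. The next lemma is the Kantorovich inequality in the Hilbert space of trajectories. It plays the role of the quadratic loss bounds in \cite{MTR,Du}.

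\begin{lemma}\label{lem:kant}
Let Assumption \ref{ass} hold, and let $P>0$ and $|M'-M|_M\le a<1$. If $Q'=M'+\cL^\circ(P)\ge0$ and $Q'[K]=0$, then $K$ is a stabilizer and $P^K\le P^*/(1-a^2)$.
\end{lemma}
\begin{proof}
Since $\cL^\circ(P)[K]=-M'[K]<0$, the gain $K$ is a stabilizer. Fix $x\ne0$ and $k$. Let $v=(X,u)$ and $v^*=(X^*,u^*)$ be the trajectories under $K$ and $K^*$, driven by the same $(W,\alpha)$. In this proof, norms refer to the inner product $\langle f,g\rangle=\E\int_0^\infty f^\top M_{\alpha_s}g\,ds$. Put $w=M_{\alpha_s}^{-1}M'_{\alpha_s}v$.

The hypotheses give $Q'_{\alpha_s}v=0$. It\^o's formula for $X^\top P_{\alpha_s}X$ and for $X^\top P_{\alpha_s}X^*$ therefore yields
$\langle w,v\rangle=x^\top P_kx=\langle w,v^*\rangle$.
From $\|w-v\|\le a\|v\|$ we obtain
\[
2\|w\|\|v^*\|\ge2\langle w,v\rangle\ge\|w\|^2+(1-a^2)\|v\|^2\ge2\sqrt{1-a^2}\,\|w\|\|v\| .
\]
Finally, $w\ne0$, $\|v\|^2=x^\top P^K_kx$ and $\|v^*\|^2=x^\top P_k^*x$.
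\end{proof}

\begin{theorem}\label{thm:det}
Let the system belong to $\mathcal C(\lambda,H)$. Suppose that $\hat\cL$ is of Lyapunov type and that $\Delta=\hat\cL-\cL^\circ$ satisfies
\begin{equation}\label{acc}
|\Delta(P^*)|_M\le\eta:=\sqrt\eps/8,\qquad|\Delta(P)|_M\le|P|_*/12\quad\text{for all }P .
\end{equation}
Then Algorithm 1 stops after finitely many iterations, of which at most $\lceil6H\rho_0\rceil$ lower the discount. Every $K^{(i)}$ with $\rho_i=0$ is a stabilizer of \eqref{sys} with $P^{K^{(i)}}\le12P^*$. The returned gain is $\eps$-optimal, and the returned $P$ satisfies $|P-P^*|_*\le\sqrt\eps/2$.
\end{theorem}
\begin{proof}
For $t>0$ we have
\[
M+\hat\cL(tP^*)=tQ^*+(1-t)M+t\Delta(P^*).
\]
This is at least $tQ^*$ for $t=1/(1+\eta)$, and at most $tQ^*$ for $t=1/(1-\eta)$. Recall that $Q^*\ge0$ and $Q^*[K^*]=0$. By Lemma \ref{lem:lyap}, every $\hat\cL$-value is at least $P^*/(1+\eta)$. Also, $K^*$ is $\hat\cL$-stable with value at most $P^*/(1-\eta)$.

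Suppose that an evaluation gives $P>0$ with $-\cR(Q)\le a\bar N$. Then $Q\ge\iota(\cR(Q))\ge-aM$, so $M+\hat\cL(P/(1+a))\ge0$. Comparison with the $\hat\cL$-value of $K^*$ gives
\begin{equation}\label{up}
P\le\frac{1+a}{1-\eta}\,P^*.
\end{equation}

The operators $\hat\cL^\rho=\hat\cL-\rho\iota$ are of Lyapunov type, and the zero gain is $\hat\cL^{\rho_0}$-stable. While the discount is constant, Lemma \ref{lem:pi} shows that the relevant test is passed after finitely many iterations. When the discount is lowered, \eqref{up} gives $P\le3P^*\le3H\bar N$. So the discount falls by at least $1/(6H)$ or reaches zero. Moreover,
\[
\hat\cL^{\rho_{i+1}}(P)[K^{(i+1)}]\le-M[K^{(i+1)}]+\tfrac12\bar N\le-\tfrac12M[K^{(i+1)}].
\]
Hence $K^{(i+1)}$ is stable for the new discount, with value at most $2P\le6P^*$. By induction, the algorithm is well defined and stops.

By monotonicity, every evaluation with $\rho_i=0$ has $P\le6P^*$. Therefore
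\[
\cL^\circ(P)[K^{(i)}]=-(M+\Delta(P))[K^{(i)}]\le-\tfrac12M[K^{(i)}].
\]
So $K^{(i)}$ is a stabilizer and $P^{K^{(i)}}\le2P\le12P^*$.

At the last iteration, $P\ge P^*/(1+\eta)$ and \eqref{up} holds with $a=\sqrt\eps/4$. Thus $|P-P^*|_*\le\sqrt\eps/2$. Put $M'=M+\Delta(P)-\iota(\cR(Q))$. Writing $\Delta(P)=\Delta(P^*)+\Delta(P-P^*)$, we get
\[
|M'-M|_M\le\big(\tfrac18+\tfrac1{24}+\tfrac14\big)\sqrt\eps\le\sqrt\eps/2 .
\]
The matrix $Q'=M'+\cL^\circ(P)=Q-\iota(\cR(Q))$ satisfies $Q'\ge0$ and $Q'[\Gamma(Q)]=0$. Lemma \ref{lem:kant} bounds the cost ratio by $1/(1-\eps/4)\le1+\eps$.
\end{proof}

\subsection{Off-Policy Q-Learning Algorithm for Problem (LQ-RS)}

We now construct $\hat\cL$ from one batch of data, which all iterations reuse. Fix a regime $k$ and normalize its coefficients by the known weights:
\[
F=\bar N_k^{1/2}[A_k\ B_k]M_k^{-1/2},\quad G_l=\bar N_k^{1/2}[C_k^l\ D_k^l]M_k^{-1/2},\quad\Sigma(z)=\sum_lG_lzz^\top G_l^\top .
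\]
In $\mathcal C(\lambda,H)$ we have $\sum_lG_l^\top G_l\le\lambda I$.

A \emph{probe} at $z\in\R^p$ of length $t$ consists of $t/h$ independent runs of length $h$. Each starts at $(x,k)$ and holds the control at $u$, where $(x,u)=M_k^{-1/2}z$. With $\zeta=\bar N_k^{1/2}(X(h)-x)$, the probe returns
\[
y(z)=\frac1t\sum_{\rm runs}\zeta,\qquad V(z)=\frac1t\sum_{\rm runs}\zeta\zeta^\top .
\]
Let $\mathcal Z_p$ consist of the nonzero vectors $\pm e_{i_1}\pm\dots\pm e_{i_{d+1}}$ of $\R^p$, with repetitions of indices allowed, scaled to unit length. Define $\mathcal Z_n\subset\R^n$ likewise. Let $\mathcal D$ be a list of vectors in $\{\pm1\}^p$ such that the coordinates of a uniformly chosen member are $4$-wise independent uniform signs. There are such lists with $|\mathcal D|\le cp^2$ \cite{ABI}, and we fix one.

\medskip\noindent{\bf Algorithm 2.} The inputs are $\tau$, $h$ and $\eps$. Put $\beta=h^{1/4}$. Carry out Steps (1)--(4) for each regime $k$.
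\begin{enumerate}[label=(\arabic*)]
\item {\bf Diffusion:} Probe at every $e_i$ and every $e_i+e_j$ with $i<j$. Let $\hat\Sigma$ be the homogeneous quadratic map that equals $V$ at these points.
\item {\bf Quiet Pairs:} Form a list of pairs $(w,z)$ as follows. Pair each $z\in\mathcal Z_p$ with orthonormal eigenvectors $w$ for the $(n-d)_+$ smallest eigenvalues of $\hat\Sigma(z)$. Pair each $w\in\mathcal Z_n$ with orthonormal eigenvectors $z$ for the $(p-d)_+$ smallest eigenvalues of the form $z\mapsto w^\top\hat\Sigma(z)w$. For each pair, probe at $z$. Put
\[
\psi=\big(w^\top y(z)\big)_{(w,z)},\qquad \cA E=(w^\top Ez)_{(w,z)}\quad(E\in\R^{n\times p}).
\]
\item {\bf Averaging:} Probe at every $z\in\mathcal D$ and put $\bar F=|\mathcal D|^{-1}\sum_zy(z)z^\top$. For $j\ne k$, let $\tau\hat\pi_{kj}$ be the number of these runs that end in regime $j$. Put $\hat\pi_{kk}=-\sum_{j\ne k}\hat\pi_{kj}$.
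\item {\bf Correction:} Let $\hat F$ minimize $\|E-\bar F\|_F^2+\beta^{-1}|\cA E-\psi|^2$ over $E$. For $v=(x,u)$ and $z=M_k^{1/2}v$, define
\begin{equation}\label{Lhat}
\begin{aligned}
v^\top\hat\cL_k(P)v={}&2x^\top P_k\bar N_k^{-1/2}\hat Fz+\sum_j\hat\pi_{kj}\,x^\top P_jx\\
&+\tr\Big[\bar N_k^{-1/2}P_k\bar N_k^{-1/2}\big(\hat\Sigma(z)+\beta|z|^2I\big)\Big].
\end{aligned}
\end{equation}
\item {\bf Q-learning:} Run Algorithm 1 with $\hat\cL$.
\end{enumerate}
The number $q$ of probes in Steps (1) and (2) depends only on $(n,r,d)$, and $q\le3p(2p)^{d+1}$. Each of them has length $\tau/q$, and each probe in Step (3) has length $\tau/|\mathcal D|$. We always take $\tau/h$ to be a multiple of $q|\mathcal D|$. The observation time is $2m\tau$.

The algorithm is model-free in the sense that no coefficient is supplied to it. It does form estimates of the coefficients. Note that \eqref{Lhat} with $F,\Sigma,\Pi$ in place of their estimates, and with $\beta=0$, is $\cL_k^\circ$.

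The correction applies the linear map
\[
\cP=\beta(\beta I+\cA^*\cA)^{-1}
\]
to the error of $\bar F$. We show that it reduces an $n\times p$ Gaussian matrix to the size of a $d\times d$ one. We use three standard facts about centered Gaussian vectors; see \cite{DS} for the last two.
\begin{enumerate}[label=(G\arabic*)]
\item The mean of a seminorm increases with the covariance, by Jensen's inequality.
\item If the covariance is at most $\sigma^2I$, a $1$-Lipschitz function exceeds its mean by $\sigma s$ with probability at most $e^{-s^2/2}$.
\item A standard Gaussian $a\times b$ matrix has mean operator norm at most $\sqrt a+\sqrt b$.
\end{enumerate}

\begin{lemma}\label{lem:geo}
Let $\Xi$ be a standard Gaussian $n\times p$ matrix, and let $\beta\le(33dp^2)^{-4(d+1)}$. For any fixed choice of the orthonormal families in Step {\rm(2)},
\[
\E\|\cP\Xi\|\le5\sqrt d .
\]
\end{lemma}
\begin{proof}
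The proof is a quantitative form of the maximal rank argument of Flanders \cite{Fl}.

Put $\kappa=\beta^{1/4}$. Let $\cV$ be spanned by the eigenvectors of $\cA^*\cA$ with eigenvalue at most $\kappa^2$. The map $\cP$ has norm at most $1$ on $\cV$ and at most $\kappa^2$ on $\cV^\perp$. Writing $\Xi_\cV$ for the orthogonal projection of $\Xi$ onto $\cV$, we get from (G1)
\begin{equation}\label{split}
\E\|\cP\Xi\|\le\E\|\Xi_\cV\|+\kappa^2p .
\end{equation}

For a unit vector $z$, let $1\ge s_1(z)\ge s_2(z)\ge\cdots$ be the singular values of the map $\cV\ni E\mapsto Ez$, padded with zeros. Put $\nu_0=1$ and
\[
\nu_j=\max_{|z|=1}s_1(z)\cdots s_j(z).
\]
The product $s_1(z)\cdots s_j(z)$ is the maximum of $|E_1z\wedge\dots\wedge E_jz|$ over orthonormal $E_1,\dots,E_j\in\cV$, and is zero if $j>\dim\cV$.

We first bound $\nu_{d+1}$. Let $z\in\mathcal Z_p$. The vectors paired with $z$ span a subspace of codimension at most $d$. For $E\in\cV$, the component of $Ez$ in that subspace has length at most $|\cA E|\le\kappa\|E\|_F$. Hence $s_{d+1}(z)\le\kappa$. So, for orthonormal $E_1,\dots,E_{d+1}\in\cV$, the homogeneous polynomial $E_1z\wedge\dots\wedge E_{d+1}z$ is bounded by $\kappa$ on $\mathcal Z_p$. By the polarization formula, its symmetric multilinear form is bounded on coordinate vectors by $\kappa(d+1)^{d+1}/(d+1)!\le e^{d+1}\kappa$. Expanding a unit vector in coordinates gives
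\[
\nu_{d+1}\le\mu^{d+1},\qquad\mu:=e\sqrt p\,\kappa^{1/(d+1)} .
\]

Let $j$ be the largest index in $\{0,\dots,d\}$ with $\nu_j\ge\mu^j$. Then $\nu_j>0$ and $\nu_{j+1}\le\mu\nu_j$. Let $z_0$ attain $\nu_j$, let $E_1,\dots,E_j$ be leading right singular vectors at $z_0$, and put $U=\operatorname{span}\{E_1z_0,\dots,E_jz_0\}$. Let $E\in\cV$ be orthogonal to $E_1,\dots,E_j$, with $\|E\|_F=1$. Then
\[
|Ez_0|\le s_{j+1}(z_0)\le\nu_{j+1}/\nu_j\le\mu .
\]
Put $g(z)=E_1z\wedge\dots\wedge E_jz$ and $f(z)=g(z)\wedge Ez$, with $g=1$ if $j=0$. These are bounded on the unit sphere by $\nu_j$ and $\nu_{j+1}$. By Kellogg's inequality \cite{Ke}, a homogeneous polynomial of degree $i$ that is bounded by $1$ on the sphere has gradient at most $i$ there. Taking inner products extends this to vector values. For unit $z$, the product rule gives
\[
g(z_0)\wedge Ez=Df(z_0)z-\big(Dg(z_0)z\big)\wedge Ez_0 .
\]
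The left side has length $\nu_j\operatorname{dist}(Ez,U)$. The right side has length at most $(j+1)\nu_{j+1}+j\nu_j\mu$. Therefore
\[
\operatorname{dist}(Ez,U)\le(2d+1)\mu\le3d\mu .
\]

Apply the same argument to the transposes, using $\mathcal Z_n$ and $n\le p$. It yields at most $d$ further matrices in $\cV$, and a subspace $U'\subset\R^p$ of dimension at most $d$. Let $\cV_0$ be the orthogonal complement in $\cV$ of all the selected matrices. Its codimension in $\cV$ is at most $2d$. If $\mathsf p_U$ and $\mathsf p_{U'}$ are the orthogonal projections, then
\[
\|E-\mathsf p_UE\mathsf p_{U'}\|\le6d\mu\|E\|_F\qquad(E\in\cV_0).
\]
Bound $\Xi_\cV-\Xi_{\cV_0}$ by its Frobenius norm, and use (G1) and (G3):
\[
\E\|\Xi_\cV\|\le\sqrt{2d}+\E\|\mathsf p_U\Xi\,\mathsf p_{U'}\|+6d\mu p\le\sqrt{2d}+2\sqrt d+6d\mu p .
\]
The hypothesis on $\beta$ gives $6d\mu p\le1/2$ and $\kappa^2p\le1/2$. The claim now follows from \eqref{split}.
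\end{proof}

Let $\Lambda\ge2$ be an upper bound for $p$, $d$, $m$, $\tau$, $1/\tau$, $1/\eps$, $1/\delta$ and the norms of $A_k$, $B_k$, $C_k^l$, $D_k^l$, $\Pi$, $M_k$, $M_k^{-1}$. It will restrict the step $h$ only. In the rest of this subsection, $O_\Lambda(x)$ denotes a quantity of norm at most $\Lambda^{cd}x$. In particular, the number of probes, their lengths and the reciprocals of their lengths are $O_\Lambda(1)$.

\begin{theorem}\label{thm:drift}
Let the system belong to $\mathcal C(\lambda,H)$, and let $h\le\Lambda^{-c_0d}$ for a sufficiently large absolute constant $c_0$. With probability at least $1-\delta/2$, in every regime,
\begin{gather}
\max_{|z|=1}\|\hat\Sigma(z)-\Sigma(z)\|=O_\Lambda(h^{1/2}),\label{sig}\\
\|\hat F-F\|\le c\sqrt{\frac{\lambda d\,(d+\log(m/\delta))}{\tau}}+O_\Lambda(h^{1/8}).\label{drift}
\end{gather}
\end{theorem}
\begin{proof}
\emph{Expansion of a probe.} For $s\le h$, Gronwall's inequality gives $\E|X(s)-x|^2=O_\Lambda(s)$. Also $\mathbb P(\alpha_s\ne k)=O_\Lambda(s)$. So the drift and diffusion of \eqref{sys} differ from their initial values by terms with second moment $O_\Lambda(s)$. Integrating these differences gives
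\[
\zeta=hFz+\sum_lW_l(h)G_lz+e'+e'',
\]
where $\E|e'|^2=O_\Lambda(h^3)$, $\E e''=0$ and $\E|e''|^2=O_\Lambda(h^2)$. Sum over the $t/h$ independent runs, and let $t\xi(z)$ be the sum of their vectors $W(h)$. Then $\xi(z)\sim\mathcal N(0,I_d/t)$ and
\begin{equation}\label{probe}
y(z)=Fz+\sum_l\xi_l(z)G_lz+O_\Lambda(h^{1/2}),\qquad V(z)=\Sigma(z)+O_\Lambda(h^{1/2}),
\end{equation}
with remainders measured in $L^1$. For $V$, we used that each run contributes $O_\Lambda(h^{3/2})$ through $e'+e''$, and that $t^{-1}\sum_{\rm runs}W_l(h)W_{l'}(h)$ has mean $1_{\{l=l'\}}$ and variance at most $2h/t$. In Step (2), these statements hold conditionally on Step (1).

By Markov's inequality and a union bound, there is an event of probability at least $1-\delta/4$ on which \eqref{probe} holds pathwise for all probes, and all $\xi(z)$ are $O_\Lambda(1)$. On this event \eqref{sig} holds.

\emph{Quiet pairs.} The matrix $\Sigma(z)$ and the form $z\mapsto w^\top\Sigma(z)w$ have rank at most $d$. By \eqref{sig} and Weyl's inequality, every pair in Step (2) therefore satisfies
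$\sum_l(w^\top G_lz)^2=w^\top\Sigma(z)w=O_\Lambda(h^{1/2})$.
Hence, on the same event,
\begin{equation}\label{quiet}
\cA G_l=O_\Lambda(h^{1/4}),\qquad\psi-\cA F=O_\Lambda(h^{1/4}).
\end{equation}

\emph{Averaging.} The mean of $zz^\top$ over $\mathcal D$ is $I$. Thus
\[
\bar F-F=\sum_l\bar\xi_lG_l+Z+O_\Lambda(h^{1/2}),\qquad Z=\frac1{|\mathcal D|}\sum_{z\in\mathcal D}\sum_l\xi_l(z)G_l(zz^\top-I),
\]
where $\bar\xi\sim\mathcal N(0,I_d/\tau)$ is the mean of the $\xi(z)$. For $z$ uniform on $\mathcal D$ and a square matrix $T$, $4$-wise independence gives $\operatorname{Var}(z^\top Tz)=\sum_{i<j}(T_{ij}+T_{ji})^2\le2\|T\|_F^2$. So, for every $Y\in\R^{n\times p}$,
\begin{equation}\label{cov}
\E\big(\tr Y^\top Z\big)^2=\frac1\tau\sum_l\operatorname{Var}(z^\top Y^\top G_lz)\le\frac{2\lambda d}{\tau}\|Y\|_F^2 .
\end{equation}

\emph{Correction.} Put $\mathcal B=(\beta I+\cA^*\cA)^{-1}\cA^*$. Then $\cP=I-\mathcal B\cA$ and $\|\mathcal B\|\le\beta^{-1/2}=h^{-1/8}$. The normal equations give
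\[
\hat F-F=\cP(\bar F-F)+\mathcal B(\psi-\cA F).
\]
By \eqref{quiet}, this becomes
\[
\hat F-F=\sum_l\bar\xi_lG_l+\cP Z+O_\Lambda(h^{1/8}).
\]
The first term has norm at most $\sqrt\lambda\,|\bar\xi|$, by the Cauchy--Schwarz inequality. The map $\cP$ depends only on Step (1), so it is independent of the Gaussian matrix $Z$. Take $s^2=2\log(8m/\delta)$. By \eqref{cov}, Lemma \ref{lem:geo}, (G1) and (G2), each of the bounds
\[
|\bar\xi|\le\frac{\sqrt d+s}{\sqrt\tau},\qquad\|\cP Z\|\le\sqrt{\frac{2\lambda d}\tau}\,\big(5\sqrt d+s\big)
\]
fails with probability at most $\delta/(8m)$. A union bound over the regimes proves \eqref{drift}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c_1,c_2\ge1$ with the following property. Let system \eqref{sys} belong to $\mathcal C_\Theta$, and put
\[
L=d\big(d+\log(m/\delta)\big)+\min\{m,\log n\}.
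\]
Suppose that
\[
\tau\ge c_1\Theta\Big(\frac L\eps+m\Big),\qquad h\le\Lambda^{-c_2d}.
\]
Then, with probability at least $1-\delta$, Algorithm 2 stops after finitely many iterations and the following hold.
\begin{enumerate}[label={\rm(\roman*)}]
\item Every gain $K^{(i)}$ with $\rho_i=0$ is a stabilizer of \eqref{sys}, with cost at most $12$ times the optimum.
\item The returned gain $K$ is a stabilizer, and $P^K\le(1+\eps)P^*$.
\item The returned $P$ satisfies $|P-P^*|_*\le\sqrt\eps/2$.
\end{enumerate}
The observation time is $2m\tau$. With the largest admissible $h$, the number of runs is at most $\Lambda^{cd}$.
\end{theorem}
\begin{proof}
Choose $(\lambda,H)$ as in Definition \ref{def:class}. Then $H\le\lambda H^2\le\Theta\le\tau\le\Lambda$. We verify the hypotheses of Theorem \ref{thm:det}.

On the event of Theorem \ref{thm:drift}, the error in \eqref{sig} is at most $\beta$ if $c_2$ is large. So $\hat\cL$ is of Lyapunov type. In the notation of \eqref{Lhat},
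\[
|\bar N_k^{1/2}x|^2\le|z|^2=v^\top M_kv,\qquad\|\bar N_k^{-1/2}P_j\bar N_k^{-1/2}\|\le H|P|_* .
\]
For $j\ne k$, we have $\E\hat\pi_{kj}=(e^{h\Pi})_{kj}/h=\pi_{kj}+O_\Lambda(h)$. Put $\omega_{kj}=\hat\pi_{kj}-\E\hat\pi_{kj}$. Then \eqref{Lhat}, \eqref{sig} and \eqref{drift} give
\begin{equation}\label{Delta}
|\Delta(P)|_M\le\Big(c\sqrt{\eps/c_1}+O_\Lambda(h^{1/8})\Big)|P|_*+\max_k\|T_k(P)\|,
\end{equation}
where
\[
T_k(P)=\sum_{j\ne k}\omega_{kj}\,\bar N_k^{-1/2}(P_j-P_k)\bar N_k^{-1/2}.
\]

We use the matrix Bernstein inequality \cite{Tr}. A sum of independent centered symmetric $\nu\times\nu$ matrices $Y^{(i)}$, with $\|Y^{(i)}\|\le2$ and $\|\sum_i\E(Y^{(i)})^2\|\le\sigma^2$, has norm at most $c(\sigma\sqrt t+t)$ with probability at least $1-2\nu e^{-t}$. Each of the $\tau/h$ runs in Step (3) ends outside $k$ with probability at most $\lambda h$. So, for fixed $Y_j\in\mathcal S^\nu$ with $\|Y_j\|\le1$, we may take $\sigma^2=\lambda\tau$. With probability at least $1-2\nu e^{-t}$, we obtain
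\begin{equation}\label{bern}
H\Big\|\sum_{j\ne k}\omega_{kj}Y_j\Big\|\le c\Big(\sqrt{\Theta t/\tau}+\Theta t/\tau\Big)=:\phi(t).
\end{equation}

First apply \eqref{bern} with $\nu=1$, all choices of signs $Y_j$, and $t_1=m+\log(8m/\delta)$. With probability at least $1-\delta/4$, we get $H\sum_{j\ne k}|\omega_{kj}|\le\phi(t_1)$ for all $k$. Hence
\[
\|T_k(P)\|\le2\phi(t_1)|P|_*\quad\text{for all $P$ and $k$}.
\]
Next apply it with $\nu=n$, $Y_j=H^{-1}\bar N_k^{-1/2}(P_j^*-P_k^*)\bar N_k^{-1/2}$ and $t_2=\log(8mn/\delta)$. With probability at least $1-\delta/4$, we get $\|T_k(P^*)\|\le\phi(t_2)$ for all $k$.

Now $t_1\le c(m+L)$ and $\min\{t_1,t_2\}\le cL$. By the choice of $\tau$,
\[
\|T_k(P)\|\le c\,c_1^{-1/2}|P|_*,\qquad\|T_k(P^*)\|\le c\sqrt{\eps/c_1}.
\]
For large $c_1$ and $c_2$, \eqref{Delta} therefore implies \eqref{acc}, and Theorem \ref{thm:det} gives (i)--(iii). The number of runs is $2m\tau/h$.
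\end{proof}

The convergence assertion of \cite{ZLLX} now holds for sampled data, without knowledge of a stabilizer, of $\Theta$ or of $\Lambda$.

\begin{corollary}\label{cor}
Let Assumption \ref{ass} hold. For $j\ge3$, run Algorithm 2 with $\eps=2^{-j}$, $\tau=4^j$ and $h\le2^{-j^2}$. Almost surely, it returns a stabilizer for all large $j$, and the returned $(P,Q,K)$ converge to $(P^*,Q^*,K^*)$.
\end{corollary}
\begin{proof}
For large $j$, Theorem \ref{thm:main} applies with $\delta=2^{-j}$ and $\Lambda=4^j$. By the Borel--Cantelli lemma, its conclusions and \eqref{acc} hold eventually. Then $P\to P^*$ and $Q-Q^*=\cL^\circ(P-P^*)+\Delta(P)\to0$. Finally, $\Gamma$ is continuous at $Q^*$.
\end{proof}

\subsection{Lower Bound on the Observation Time}

Say that a learner \emph{succeeds} on a family of systems if, for each member, it outputs an $\eps$-optimal gain with probability at least $1-\delta$.

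\begin{theorem}\label{thm:lower}
Let $M_k=I$, $\eps\le10^{-6}$ and $\delta\le1/8$. Consider learners whose observation time is at most $T$. There is an absolute constant $c_3>0$ such that the following hold.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $r\ge d$, then $\mathcal C_\Theta$ contains a finite family on which success requires
\[
T\ge c_3\frac{m\Theta}{\eps}\Big[d\big(d+\log(m/\delta)\big)+\min\{m,\log n,\log r\}\Big].
\]
\item For all $n,r,d$ and all $\lambda H\ge1$, the class $\mathcal C(\lambda,H)$ contains a finite family on which success requires $T\ge c_3m\lambda H^2\log(m/\delta)/\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
Dividing $A,B,\Pi$ by $H$ and $C,D$ by $\sqrt H$ is a change of time. It multiplies costs and observation times by $H$, and divides $\lambda$ by $H$. So we may take $H=1$, and in (i) also $\lambda=\Theta=1$. In each family below, the $A_k$ are diagonal. Unspecified diagonal entries of $A_k$ equal $-1/2$, and all other unspecified coefficients and rates vanish. The matrices $P^*_k$ are then diagonal, with unspecified diagonal entries equal to $1$.

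\emph{Step 1: a good gain locates the optimal gain.} Suppose that $P^*\le I$ and that, in a regime $k$, the $C^l_k$ are diagonal and either all $C_k^l$ or all $D_k^l$ vanish. Suppose also that, for a coordinate $i$,
\[
\Big|2(A_k)_{ii}+\sum_l(C^l_k)_{ii}^2\Big|\le2,\qquad\|B_k\|\le1,\qquad|\pi_{kk}|\le1,\qquad|K_k^*e_i|\le1 .
\]
Let $K$ be $\eps$-optimal and put $Y=P^K-P^*$. Then $0\le Y\le\eps I$ and $Q^*[K]=-\cL^\circ(Y)[K]$. Since $Q^*_{uu}\ge I$, the $(i,i)$ entry of this identity gives, for $t=|(K_k-K_k^*)e_i|$,
\[
t^2\le2\eps+2\eps|K_ke_i|+\eps\le\eps(5+2t).
\]
So $t\le4\sqrt\eps$. Thus, if two such systems have a common $\eps$-optimal gain,
\begin{equation}\label{close}
\text{their vectors $K_k^*e_i$ are at distance at most $8\sqrt\eps$.}
\end{equation}
We decode a learner's output as any member of the family for which it is $\eps$-optimal.

We shall use Assouad's lemma with Pinsker's inequality \cite{Ts}. For laws indexed by sign vectors, let $\bar D$ be the mean Kullback--Leibler divergence between neighbors. Under the uniform prior, the mean fraction of wrong signs of any estimator is at least $\frac12(1-\sqrt{\bar D/2})$. A fraction of at most $1/4$ therefore requires $\bar D\ge1/2$.

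\emph{Step 2: the term $d^2$.} Let $a=64\sqrt\eps\le1/2$. For $\varphi_k\in\R^d$ with $|\varphi_k|\in\{0,a\}$, let the first coordinate obey
\[
dX_1=\big(-\tfrac12X_1+\varphi_k^\top\tilde u\big)ds+\tilde u^\top dW,\qquad\tilde u=(u_1,\dots,u_d),
\]
in regime $k$. The CGAREs give
\[
(P_k^*)_{11}=(1+|\varphi_k|^2)^{-1/2},\qquad K_k^*e_1=-\frac{(\varphi_k,0)}{1+\sqrt{1+a^2}} .
\]
The system lies in $\mathcal C(1,1)$. By \eqref{close}, a successful learner finds all the $\varphi_k$ to within $a/2$, with probability at least $1-\delta$.

Concatenate the runs. Put $\gamma=\tilde u/|\tilde u|$, with $\gamma=0$ when $\tilde u=0$ or the runs have ended. The parameter $\varphi$ amounts to adding the drift $(\varphi_{\alpha_s}^\top\gamma)\gamma$ to $W$. By Girsanov's theorem, the likelihood with respect to $\varphi=0$ is $\prod_k\ell_k(\varphi_k)$, where
\[
\log\ell_k(\varphi_k)=\int_0^T1_{\{\alpha_s=k\}}\Big[(\varphi_k^\top\gamma)\,\gamma^\top dW-\tfrac12(\varphi_k^\top\gamma)^2ds\Big].
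\]
Here $W$ is the reference Brownian motion, which we reveal to the decoder.

Take $\varphi_k\in\{\pm a/\sqrt d\}^d$. Accuracy $a/2$ means that at most $1/16$ of the signs are wrong. So the mean fraction of errors is at most $1/16+\delta\le1/4$. Flipping sign $(k,l)$ has divergence $(2a^2/d)\,\E\int1_{\{\alpha_s=k\}}\gamma_l^2\,ds$. Hence $\bar D\le2a^2T/(md^2)$, and
\begin{equation}\label{lb1}
T\ge\frac{md^2}{4a^2}.
\end{equation}

\emph{Step 3: the term $d\log(m/\delta)$.} Keep the same systems. Let the $\varphi_k$ be independent, equal to $0$ with probability $1/2$ and otherwise uniform on $\{ae_1,\dots,ae_d\}$. A successful learner determines the set $I_0=\{k:\varphi_k=0\}$ with probability at least $1-\delta$.

The posterior law is a product, and the posterior odds of $k\notin I_0$ are $Z_k=d^{-1}\sum_l\ell_k(ae_l)$. Put $Y=\sum_ke^{-|\log Z_k|}$. Any guess of $I_0$ has posterior probability at most
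$\prod_k(1+e^{-|\log Z_k|})^{-1}\le1/(1+Y)$.
Hence $\delta\ge\E[Y/(1+Y)]$.

Let $T_k$ be the time spent in regime $k$, and let $\E_k$ be expectation given $k\in I_0$. Jensen's inequality gives $\E_k[-\log Z_k]\le a^2\E_kT_k/(2d)$. Since $\E_kZ_k=1$, we also have $2\E_k(\log Z_k)_+\le1$. Therefore
\[
\E\sum_{k\in I_0}|\log Z_k|\le\frac{a^2T}{2d}+\frac m2 .
\]
With probability at least $1/4$, the sum is at most four times this bound and $|I_0|\ge m/2$. In that case, convexity gives
\[
Y\ge y_0:=\frac m2\exp\Big(-\frac{4a^2T}{md}-4\Big).
\]
Thus $y_0/(1+y_0)\le4\delta\le1/2$, so $y_0\le8\delta$. It follows that
\begin{equation}\label{lb2}
T\ge\frac{md}{4a^2}\big(\log(m/\delta)-7\big).
\end{equation}

\emph{Step 4: the switching term.} Let $b=\min\{\lfloor m/4\rfloor,\lfloor\log_2\min\{n,r\}\rfloor\}$, and suppose that $b\ge1$. Label $2^b$ state coordinates, and as many control coordinates, by $s\in\{\pm1\}^b$. Take $2b$ absorbing regimes $(l,\pm)$, $1\le l\le b$, with $A_{ss}=-(1\pm s_l/2)^{-1}$. In these regimes $P^*_{ss}=\frac12\pm\frac14s_l$.

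At least $m/2$ regimes $k$ remain. In each, let $dX_s=u_s\,dt$ on the labelled coordinates, and let
\[
\pi_{k,(l,\pm)}=\frac{1\pm\vartheta\sigma_{kl}}{2b},\qquad\pi_{kk}=-1,\qquad\sigma_k\in\{\pm1\}^b,\qquad\vartheta=384\sqrt\eps\le\tfrac12 .
\]
The entry $y=(P_k^*)_{ss}$ solves $y^2+y=\frac32+\omega$, where $\omega=\vartheta\,\sigma_k^\top s/(4b)$, and $K_k^*e_s=-ye_s$. Here $y\le1$ and $dy/d\omega\ge1/3$. So the system lies in $\mathcal C(1,1)$.

By \eqref{close}, a successful learner finds every $\omega$ to within $24\sqrt\eps$. Taking $s=\sigma_k$ shows that at most $b/8$ signs of each $\sigma_k$ are then wrong. The mean fraction of errors is thus at most $1/8+\delta\le1/4$. Flipping $\sigma_{kl}$ exchanges two jump rates and changes nothing else. Its divergence is
\[
\frac\vartheta b\log\Big(\frac{1+\vartheta}{1-\vartheta}\Big)\,\E T_k\le\frac{3\vartheta^2}b\,\E T_k .
\]
Hence $\bar D\le6\vartheta^2T/(mb)$, and
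\begin{equation}\label{lb3}
T\ge\frac{mb}{12\vartheta^2}.
\end{equation}
This is trivial if $b=0$. We have $b\ge\frac14\min\{m,\log n,\log r\}-1$, and \eqref{lb1} absorbs the additive constants here and in \eqref{lb2}. The union of the three families proves (i).

\emph{Step 5: proof of {\rm(ii)}.} Let $a=64\sqrt{\eps/\lambda}$ and $\varphi_k\in\{0,\pm a\}$, and take
\[
dX_1=\big(-\tfrac{\lambda+1}2X_1+u_1\big)ds+\sqrt\lambda\,X_1\,(\varphi_k\,ds+dW_1).
\]
With $\omega=\sqrt\lambda\,\varphi_k$, the entry $y=(P_k^*)_{11}$ solves $y^2+(1-2\omega)y=1$, and $K_k^*e_1=-ye_1$. For $|\omega|\le1/2$, we have $\sqrt2-1\le y\le1$ and $dy/d\omega\ge y/(1+y)\ge1/4$. So the system lies in $\mathcal C(\lambda,1)$, and \eqref{close} again locates each $\varphi_k$ to within $a/2$. The likelihood is that of Step 2 with $d=1$, and with $\gamma=1$ during the runs. Thus \eqref{lb1} and \eqref{lb2} hold with $d=1$ and this $a$, which proves (ii).
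\end{proof}

One value of $\Lambda$ serves for any finite family, so Theorem \ref{thm:main} applies to the families above. The two theorems match up to an absolute factor when $r\ge\max\{n,d\}$ and $\eps\le\min\{10^{-6},L/m\}$.

\section{Examples}\label{sec4}

Both examples are direct calculations; no simulation is reported.

(1) The correction step cannot be omitted from Theorem \ref{thm:drift}. Let $n=d=1$ and $M_k=I$, and consider a regime with
\[
dX=(AX+Bu)\,ds+\sqrt\lambda\,X\,dW .
\]
As $h\to0$, each of the $r+1$ entries of $\bar F-F$ has variance $\lambda/\tau$. So the plain average has mean squared error $\lambda(r+1)/\tau$. In the same limit, the quiet pairs are the probes that start at $x=0$, and they measure $B$ without error. Only the error in $A$ survives the correction.

(2) Consider the two-regime system of \cite[Section 4]{ZLLX}, where $n=2$, $r=d=1$ and $|\pi_{kk}|=2$. For $P_1=P_2=I/2$, the matrices $\cR(M_k+\cL^\circ_k(P))$ are, to three decimals,
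\[
\begin{bmatrix}-0.181&0.104\\0.104&-2.410\end{bmatrix},\qquad
\begin{bmatrix}-3.811&-0.050\\-0.050&-0.160\end{bmatrix}.
\]
Both are negative definite, so $P_k^*\le I/2$ by Lemma \ref{lem:lyap}. Also $I/6\le\bar N_k\le I/2$, $M_k\ge0.04I$ and $\|[C_k\ D_k]\|^2\le0.0275$. The system therefore belongs to $\mathcal C(2,3)$, and Theorem \ref{thm:main} applies with $\Theta=18$.

\section{Conclusion}\label{sec5}

For stabilizable LQ problems with regime switching and positive definite weights, Q-learning from short restarted runs needs no initial stabilizer, rank condition or exact expectation. For a given time scale $\Theta$, the observation time is governed by the numbers of regimes and of Brownian motions, and it stays bounded as the state and control dimensions grow. It is minimax optimal for small $\eps$ when there are enough controls. The method relies on exact state samples and on restarts, and its bound on the number of runs is exponential in $d$. Measurement noise, learning from one trajectory, and the need for the additive term $m^2\Theta$ are left open.

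\begin{thebibliography}{99}
\bibitem{ZY} X. Y. Zhou and G. Yin, Markowitz's mean-variance portfolio selection with regime switching: a continuous-time model, \emph{SIAM J. Control Optim.} 42 (2003).
\bibitem{LZA} X. Li, X. Y. Zhou and M. Ait Rami, Indefinite stochastic linear quadratic control with Markovian jumps in infinite time horizon, \emph{J. Global Optim.} 27 (2003).
\bibitem{DMS} V. Dragan, T. Morozan and A.-M. Stoica, \emph{Mathematical Methods in Robust Control of Linear Stochastic Systems}, 2nd ed., Springer, 2013.
\bibitem{Kl} D. Kleinman, On an iterative technique for Riccati equation computations, \emph{IEEE Trans. Automat. Control} 13 (1968).
\bibitem{GB} Z. Gajic and I. Borno, Lyapunov iterations for optimal control of jump linear systems at steady state, \emph{IEEE Trans. Automat. Control} 40 (1995).
\bibitem{DH} T. Damm and D. Hinrichsen, Newton's method for a rational matrix equation occurring in stochastic control, \emph{Linear Algebra Appl.} 332--334 (2001).
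\bibitem{LLPX} N. Li, X. Li, J. Peng and Z. Q. Xu, Stochastic linear quadratic optimal control problem: a reinforcement learning method, \emph{IEEE Trans. Automat. Control} 67 (2022).
\bibitem{ZLLX} X. Zhang, N. Li, X. Li and Z. Q. Xu, Model-free Q-learning for infinite-horizon stochastic linear quadratic problems with regime switching, arXiv:2607.26456, version of July 2026.
\bibitem{ZLLX2} X. Zhang, N. Li, X. Li and Z. Q. Xu, Identifiability-driven learning methods for stochastic linear quadratic problems with regime switching: partial exploration and multiple behavior policies, arXiv:2607.26456, revised version.
\bibitem{La} A. Lamperski, Computing stabilizing linear controllers via policy iteration, \emph{IEEE Conf. Decision and Control}, 2020.
\bibitem{ZJ} X. Zhang and G. Jia, Computing stabilizing feedback gains for stochastic linear systems via policy iteration method, arXiv:2508.05214.
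\bibitem{CWC} X. Cao, B.-C. Wang and Y. Cao, Stabilizer design for policy iteration in stochastic linear quadratic control: a spectrum-assignment approach, arXiv:2608.05953.
\bibitem{MTR} H. Mania, S. Tu and B. Recht, Certainty equivalence is efficient for linear quadratic control, \emph{NeurIPS}, 2019.
\bibitem{Du} Z. Du, Y. Sattar, D. A. Tarzanagh, L. Balzano, S. Oymak and N. Ozay, Certainty equivalent quadratic control for Markov jump systems, arXiv:2105.12358.
\bibitem{Sa} Y. Sattar, Z. Du, D. A. Tarzanagh, L. Balzano, N. Ozay and S. Oymak, Identification and adaptive control of Markov jump systems: sample complexity and regret bounds, arXiv:2111.07018.
\bibitem{Pe} J. C. Perdomo, M. Simchowitz, A. Agarwal and P. Bartlett, Towards a dimension-free understanding of adaptive linear control, arXiv:2103.10620.
\bibitem{TS} Two-stage least-squares identification of linear systems with multiplicative noise, arXiv:2612.34540.
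\bibitem{IBG} Y. Iguchi, A. Beskos and M. Graham, Parameter inference for degenerate diffusion processes, arXiv:2307.16485.
\bibitem{Fl} H. Flanders, On spaces of linear transformations with bounded rank, \emph{J. London Math. Soc.} 37 (1962).
\bibitem{Lar} D. R. Larson, Reflexivity, algebraic reflexivity and linear interpolation, \emph{Amer. J. Math.} 110 (1988).
\bibitem{MS} R. Meshulam and P. \v Semrl, Locally linearly dependent operators, \emph{Pacific J. Math.} 203 (2002).
\bibitem{ABI} N. Alon, L. Babai and A. Itai, A fast and simple randomized parallel algorithm for the maximal independent set problem, \emph{J. Algorithms} 7 (1986).
\bibitem{DS} K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in \emph{Handbook of the Geometry of Banach Spaces}, Vol. I, North-Holland, 2001.
\bibitem{Ke} O. D. Kellogg, On bounded polynomials in several variables, \emph{Math. Z.} 27 (1928).
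\bibitem{Tr} J. A. Tropp, User-friendly tail bounds for sums of random matrices, \emph{Found. Comput. Math.} 12 (2012).
\bibitem{Ts} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.
\end{thebibliography}

\end{document}
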